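# One Demonstration Is Enough: A Short Proof of Length Generalization for Tool-Using State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** State space models (SSMs) have a memory of fixed size, which limits what they can generate. Malach et al. (2025) proved that interactive access to external memory lifts this limit: with suitable training trajectories, a string-matching learner length-generalizes on every computable task. Their proof simulates a Turing machine and then estimates which of its transitions a random sample reveals. We give a proof that uses no probabilistic estimate. Once a trajectory has printed its answer, the tape is no longer needed, so the trajectory can use it to demonstrate every transition once. With the same kind of tool and learner, one example of the lowest complexity then yields a model that is correct on all inputs.

## 1 Introduction

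SSMs process long sequences cheaply because their state does not grow with the sequence. For the same reason, they cannot solve tasks whose answers carry more and more information. Malach et al. (2025) formalized this obstacle and showed that interactive tool-use overcomes it. Their main theorem gives one memory tool and one simple learning algorithm that achieve length generalization on any tractable task, provided the training trajectories are designed for that task.

Their proof has two parts. The first writes the runs of a Turing machine as tool-use trajectories, and lets the learner memorize the transitions it sees. The second, their Lemma B.1, deals with the transitions it does not see. That lemma takes the supremum of each transition's probability over all complexities and separates frequent transitions from rare ones. It then selects a training complexity for each frequent transition, bounds the chance of missing it, and applies two union bounds.

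We remove the second part. A transition is triggered by a state and a tape symbol, and a trajectory can produce both at will: it writes the symbol on the tape and names the state in a thought. We therefore end every trajectory with a fixed *drill* that triggers each transition in turn. The drill comes after the answer, so it never has to restore the tape, and no transition remains unseen.

The first part also becomes shorter. We obtain the trajectories by running the model, instead of specifying the two separately and comparing them. The conclusion is stronger as well: the training complexity and the sample size are 1, and the error and the failure probability are 0. The complete proof is in Appendix B.2. We also give a short proof of the accompanying negative result.

### 1.1 Related Work

**SSMs and Tool-Use.** The framework and the two theorems we reprove are due to Malach et al. (2025). So are the tape tool, the use of thoughts to carry the machine's state, and the learner, in which we only change notation and merge two cases. Generalized SSMs, and lower bounds that count their states, come from Jelassi et al. (2024). Zubić et al. (2026) give the classical tape simulation for finite-precision SSMs, but do not study learning.

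**Learning from Traces.** Inferring Turing machines from their computations goes back to Biermann (1972), and Joshi et al. (2025) study it under chain-of-thought supervision. Papazov and Flammarion (2025) obtain identification in the limit even when the machine's states are hidden. He and Wu (2026) observe that a procedure with finitely many local situations meets all of them by some input size. We use that observation in Proposition 2.3, but not in the main proof. In these works the learner must wait for inputs that exercise the rules.

**Teaching and Testing.** The drill is related to teaching sets (Goldman and Kearns, 1995) and to transition tours, which test an automaton by traversing all its transitions (Naito and Tsunoyama, 1981). Our contribution is to notice that a writable tape lets such a demonstration fit inside the trajectory of any input.

## 2 Theory

We recall the setting of Malach et al. (2025) and then state the results.

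**Definitions and Notation.** Inputs and answers are strings over a finite set $\Gamma\supseteq\{0,1\}$ of ordinary tokens. The dictionary $\Sigma$ adds a fixed finite set of reserved tokens: tags, command names, a blank $\sqcup$, and [EOS]. For a distribution $\mu$, let $\mathrm{supp}_\alpha(\mu)$ be the least size of a set with $\mu$-mass at least $\alpha$.

### 2.1 Long-Form Generation

A *task* consists of a function $f:\Gamma^*\to\Gamma^*$ and finitely supported input distributions $\mathcal D_1,\mathcal D_2,\dots$, indexed by complexity. It is *tractable* if a Turing machine computes $f$.

**Definition 2.1.** A task is a *long-form generation task* with coverage $\alpha\in(0,1)$ if $\mathrm{supp}_\alpha(f(\mathcal D_n))$ increases monotonically to infinity.

### 2.2 Generalized State Space Models

A *generalized state space model* (GSSM) has a finite state set $\mathcal S$, an initial state, an update rule $\mathcal S\times\Sigma\to\mathcal S$, and a next-token distribution for each state. It reads the input and then generates until [EOS]. Every token read, generated or observed updates its state.

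**CoT, Single-Turn and Interactive Tool-Use.** A *trajectory* is a sequence of thoughts, tool calls with their observations, and output tokens (see Appendix A). Its *output* is the string of output tokens. A *CoT-only* (chain-of-thought) model makes no calls. A *single-turn* model makes at most one call, before its output begins. An *interactive* model is unrestricted.

### 2.3 Learning Algorithms and Length Generalization

*Training distributions* for a task are distributions $\mathcal P_n$ over pairs $(x,z)$ such that $x\sim\mathcal D_n$ and the trajectory $z$ has output $f(x)$. A *GSSM learning algorithm* draws $m$ examples from $\mathcal P_1,\dots,\mathcal P_{n_0}$ and returns a GSSM $h$. Let $\mathrm{err}_n(h)$ be the probability that $h$ fails to output $f(x)$ on $x\sim\mathcal D_n$.

**Definition 2.2.** The algorithm achieves *length generalization* if for all $\epsilon,\delta\in(0,1)$ there are $n_0$ and $m$ such that, with probability at least $1-\delta$, the returned model has $\mathrm{err}_n(h)\le\epsilon$ for every $n\ge n_0$.

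### 2.4 Main Results

The two theorems are numbered as in Malach et al. (2025).

**Without Interaction, GSSMs Fail.** A model with finitely many states can give substantial probability to only boundedly many answers.

**Theorem 2.1.** *Consider a long-form generation task with coverage $\alpha$. Every CoT-only or single-turn GSSM $h$ has $\mathrm{err}_n(h)\ge1-\alpha$ for all sufficiently large $n$.*

**With Interaction, One Example Suffices.** The first sentence below is the main theorem of Malach et al., where a "simple" learner means one that matches strings against its training data. The second sentence is our strengthening.

**Theorem 2.2.** *There are a memory-tool oracle $\mathcal O$ and a string-matching GSSM learning algorithm $\mathcal A$ such that every tractable long-form generation task has training distributions on which $\mathcal A$ achieves length generalization in the interactive setting. Moreover, with $n_0=m=1$, the returned model always outputs $f(x)$ on every $x\in\Gamma^*$.*

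The learner predicts each machine step by finding a step in the data that begins with the same state and symbol. The drill contains one step for every transition, so a single trajectory supplies all the matches that will ever be needed.

The theorem leaves the choice of trajectories free. If one prefers trajectories that contain only the run on the given input, as in the original proof, a few more lines still give zero error.

**Proposition 2.3.** *Delete the drill from the training trajectories of Theorem 2.2. Then there is an $n_0$ with the following property. For every $\delta\in(0,1)$ there is an $m$ such that, with probability at least $1-\delta$, the model returned by $\mathcal A$ has $\mathrm{err}_n(h)=0$ for all $n$.*

All proofs are in Appendix B.

## 3 Conclusion and Discussion

The length generalization theorem follows from two facts: a finite-state model with a tape can run a Turing machine, and a trajectory with a tape can demonstrate the whole machine. The demonstration has one entry per transition, so its length does not depend on the input. The learned model does not repeat it at test time.

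The proof also shows how much the theorem relies on the freedom to design the data, since the drill reveals the entire transition table. Without the drill, the training complexity and sample size depend on the input distributions, as they do in the original proof. Like that proof, ours concerns a string-matching learner and makes no claim about gradient descent.

## A More Definitions

**Protocol.** A thought has the form `[THINK]…[\THINK]`. A call has the form `[TOOL]…[\TOOL]`, and the oracle answers it with `[OBS]…[\OBS]`. These blocks do not nest. The tokens outside them, apart from the final [EOS], form the output. The oracle has its own memory, which may initially hold the input.

**Turing machines.** A tape is a one-way infinite row of cells over $\Gamma\cup\{\sqcup\}$. It starts with $x$ followed by blanks, with the head on the first cell. A left move at the first cell leaves the head in place.

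We use the textbook normal form for a machine computing $f$. Its states are $0,\dots,k$ with $k\ge1$, where $0$ is initial and $k$ is halting. Each pair $(q,\sigma)$ with $q<k$ has exactly one transition $(q,\sigma)\mapsto(\tau,d,p)$, which writes $\tau$, moves in direction $d$, and enters state $p$. State $k$ has no transitions. The machine halts with its head on the first cell and with $f(x)$ followed by blanks on the tape.

## B Proofs

### B.1 Proof of Theorem 2.1

Let $p_s(y)$ be the probability that $h$, started in state $s$ outside any block, terminates with output $y$ without making a call. Then $\sum_y p_s(y)\le1$.

A run produces its whole output in a call-free stretch that begins either just after the input or just after the single observation. Conditioning on the history at each of these two moments gives, for every $x$,

$$\Pr[h\text{ outputs }y\text{ on }x]\le w(y):=\min\{1,\,2\max_s p_s(y)\}.$$

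With $\mu=f(\mathcal D_n)$, it follows that $1-\mathrm{err}_n(h)\le\sum_y\mu(y)w(y)$. The weights $w(y)$ lie in $[0,1]$ and sum to at most $2|\mathcal S|$. The right side is therefore at most the mass of the $2|\mathcal S|$ likeliest answers. That mass is below $\alpha$ once $\mathrm{supp}_\alpha(\mu)>2|\mathcal S|$, which holds for all large $n$. ∎

### B.2 Proof of Theorem 2.2

**The oracle.** The oracle $\mathcal O$ holds a tape as in Appendix A. Its commands read the current cell, write to it, or move the head. Only a read returns a nonempty observation. We write

- $\mathsf R_\sigma$ for a read that returns $\sigma$,
- $\mathsf W_\sigma$ for a write of $\sigma$,
- $\mathsf M_d$ for a move in direction $d$,

each with its tags and observation. We write $\langle q\rangle$ for the thought containing the integer $q$ in binary. A *step for $(q,\sigma)$* is any string of the form

$$\langle q\rangle\,\mathsf R_\sigma\,\mathsf W_\tau\,\mathsf M_d\,\langle p\rangle .$$

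**The learner.** The algorithm $\mathcal A$ samples from $\mathcal P_1,\dots,\mathcal P_{n_0}$ in rotation, concatenates the trajectories into a string $z$, and returns the following model $h_z$. It first generates $\langle0\rangle$. After each thought $\langle q\rangle$ it calls read, observes a symbol $\sigma$, and applies one of two rules:

- *Match.* If $z$ contains a step for $(q,\sigma)$, continue as the first such step does, with $\mathsf W_\tau\,\mathsf M_d\,\langle p\rangle$.
- *Print.* Otherwise, generate [EOS] if $\sigma=\sqcup$. If $\sigma\ne\sqcup$, output $\sigma$, move right, and generate $\langle q\rangle$ again.

This model is a GSSM. Its next token is determined by the text from the start of its last complete thought. Before there is such a thought, the next token is determined by the part of $\langle0\rangle$ generated so far, which is recognizable because inputs contain no tags. Only $\langle0\rangle$ and the thoughts in $z$ are ever generated, so these texts have length at most some $L=L(z)$. The last $L$ tokens therefore serve as a finite state, and $h_z$ is an $(L+1)$-gram model.

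**The drill.** Now fix a task and a machine $\mathcal T$ computing $f$. Let $Z$ be the concatenation, over all transitions $(q,\sigma)\mapsto(\tau,d,p)$ of $\mathcal T$, of the strings

$$\mathsf W_\sigma\;\langle q\rangle\,\mathsf R_\sigma\,\mathsf W_\tau\,\mathsf M_d\,\langle p\rangle .$$

Each step contains exactly one read, so the steps in $Z$ are exactly those displayed, one per transition.

The model $h_Z$ computes $f$. Indeed, each use of *Match* performs one transition of $\mathcal T$. By induction, the current thought, tape and head agree with the configuration of $\mathcal T$ until it halts. In state $k$ nothing matches, so *Print* outputs $f(x)$ and stops. Write this trajectory of $h_Z$ as $G(x)\,[\mathrm{EOS}]$.

**The training data.** Insert the drill just before the end:

$$F(x)=G(x)\;Z\;[\mathrm{EOS}].$$

In $Z$, each $\mathsf R_\sigma$ follows a $\mathsf W_\sigma$ with no call in between. Its observation is therefore the one the oracle returns, whatever the tape held before. Also, $Z$ has no output tokens. Thus $F(x)$ is a valid trajectory with output $f(x)$, and we let $\mathcal P_n$ be the law of $(x,F(x))$ for $x\sim\mathcal D_n$.

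**One example suffices.** For every $x$, the string $F(x)$ contains the same steps as $Z$. To check this, consider a read in $G(x)$. If it led to *Match*, it lies in a step copied from $Z$. If it led to *Print*, it is followed either by an output token or by the write and thought that open $Z$, so it lies in no step.

Since $Z$ has at most one step for each $(q,\sigma)$, we get $h_{F(x)}=h_Z$. Hence, from any single example drawn from $\mathcal P_1$, the algorithm returns a model that computes $f$ on all inputs. Definition 2.2 holds with $n_0=m=1$ for all $\epsilon$ and $\delta$. ∎

### B.3 Proof of Proposition 2.3

Call a transition *used* if $\mathcal T$ performs it on some input $x$ with $\mathcal D_n(x)>0$ for some $n$. There are finitely many used transitions, say $N$. Choose one such pair $(n,x)$ for each. Let $n_0$ be the largest chosen $n$, and let $\rho>0$ be the smallest chosen $\mathcal D_n(x)$.

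With $m=rn_0$ examples, the probability that some used transition is absent from $z$ is at most $N(1-\rho)^r$. This is at most $\delta$ for large $r$. If none is absent, the steps in $z$ form a subset of those in $Z$ that includes every used transition. Then $h_z$ and $h_Z$ generate the same trajectory on every input in the support of any $\mathcal D_n$, so $\mathrm{err}_n(h_z)=0$ for all $n$. ∎
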